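\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{A Sard theorem for the direction of the flow along weakly differentiable families of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family $(\mu_t)$ of probabilities on a compact subset of $\R^n$ is weakly differentiable if its integrals against smooth functions are differentiable in $t$. Its derivative can be a distribution of any order. We ask whether that derivative is still produced by vector fields acting on $\mu_t$, that is, whether it is the limit of a sequence $-\dv(v_j\mu_t)$.

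For connected supports the answer is governed by the regularity in time. If the family is weakly $C^{1,1}$, the fields exist at every time. If it is weakly $C^{1,\alpha}$ with $0<\alpha<1$, they exist outside a set of times of packing dimension zero, which can be nonempty. For each modulus of continuity weaker than all H\"older moduli, there is a family in $\R^3$ for which they fail to exist at almost every time. The existence results hold for arbitrary supports if a source term is allowed.
\end{abstract}
\tableofcontents

\section{Introduction}

We study one question, first at a single measure and then along a family.

R\'ios-Zertuche \cite{RZ} considered families of probabilities for which $t\mapsto\int\phi\,d\mu_t$ is differentiable for each test function $\phi$, and showed that the derivative $\dot\mu_t$ may have arbitrarily high order. The continuity equation
\begin{equation}\label{eq:ce}
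 \dot\mu_t+\dv(v\mu_t)=0
\end{equation}
then has no solution $v$ in the usual sense. He proposed to smooth both $\mu_t$ and $\dot\mu_t$, to solve the smoothed equation, and to regard the resulting net of vector fields as the ``direction of the flow.'' Those fields move the smoothings. Our question is whether they can be chosen to move the measure itself: are there smooth vector fields $v_j$ with $\dot\mu_t+\dv(v_j\mu_t)\to0$? We call such a sequence a \emph{direction}.

Section \ref{sec:directions} treats a single measure $\mu$ and shows what is at stake. By Theorem \ref{thm:char}, \emph{a derivative that has a direction is realized by diffeomorphisms at distance barely more than $|t|$ from the identity, while a derivative that has none forces a displacement of order at least $\sqrt{|t|}$ in the Wasserstein distance $W_2$.}

Section \ref{sec:families} contains the main results. Suppose for simplicity that the supports are connected. Theorem \ref{thm:main} says that \emph{a weakly $C^{1,1}$ family has a direction at every time, and a weakly $C^{1,\alpha}$ family, for any $\alpha>0$, has a direction outside a set of times of packing dimension zero.} No assumption is made on the order of $\dot\mu_t$, and no regularity is asked of the measures or of their supports. Theorem \ref{thm:sharp} shows that both statements are sharp in dimension $n\geq3$: \emph{exceptional times occur for every $\alpha<1$, and for every modulus $\omega$ weaker than all H\"older moduli there is a weakly $C^{1,\omega}$ family for which almost every time is exceptional.} Section \ref{sec:transport} returns to equation \eqref{eq:ce} and to the Colombeau fields of \cite{RZ}.

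The classical result in this direction is that \eqref{eq:ce} has a solution in $L^p(\mu_t)$ for almost every $t$ when the family is $W_p$-absolutely continuous, $p>1$ \cite[Theorem 8.3.1]{AGS}. There are versions with a source term \cite{LMS} and for curves of bounded variation \cite{ALS}; see also \cite{AAB} for the distributions $\dv(v\mu)$ with $v\in L^1(\mu)$, and \cite{Wol} for the effect of connectedness of the support on Wasserstein displacement. In those works the derivative has order at most one in space. In \cite{RZ} it is asked in general terms what remains of mass transportation for weakly differentiable families. To our knowledge the question above has not been considered.

Its finite-dimensional ancestor is Terracini's lemma. Applied to finitely many moments of an atomic measure, this says that generically every infinitesimal variation comes from moving the atoms and changing their weights. Convex cones for which the analogous statement holds everywhere are studied in \cite{SC}, and related faces of the cone of nonnegative forms in \cite{Bl}. We prove a stable form of the lemma along lines, and apply it on small cubes as in Yomdin's proof of Sard's theorem \cite{Yom}. Our main counterexample accumulates its defect over infinitely many scales, in the spirit of Whitney's \cite{Wh}.

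\section{Directions at a measure}
\label{sec:directions}

Let $C^m$ be the space of functions on $\R^n$ with bounded continuous derivatives up to order $m$, with its usual norm $\|\cdot\|_m$. For a compactly supported distribution $\xi$, put
\[
 \|\xi\|_{-m}=\sup\{\langle\xi,\phi\rangle:\phi\in C^\infty,\ \|\phi\|_m\leq1\}.
\]
If this is finite, $\xi$ extends to $C^m$ by mollification, with the same bound. By the Banach--Steinhaus theorem, a set of distributions that are supported in a fixed compact set and bounded on each smooth function is bounded in some norm $\|\cdot\|_{-m}$. In particular, a convergent sequence of distributions supported in a fixed compact set converges on every function in $C^m$, for all large $m$.

By a \emph{family} we mean probabilities $(\mu_t)_{t\in I}$, indexed by an open interval and supported in a fixed compact subset of $\R^n$. Its derivative is defined by $\langle\dot\mu_t,\phi\rangle=\frac d{dt}\int\phi\,d\mu_t$, whenever the right-hand side exists for all smooth $\phi$.

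Let $\mu$ be a probability with compact support $K$, and let $\eta$ be a compactly supported distribution. We say that $\eta$ \emph{has a direction with sources} at $\mu$ if there are vector fields $v_j$ and functions $h_j$, smooth and compactly supported, such that
\[
 \eta+\dv(v_j\mu)-h_j\mu\to0\qquad\text{as distributions.}
\]
We say that $\eta$ \emph{has a direction} at $\mu$ if one can take $h_j=0$.

\begin{thm}\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\eta$ has a direction at $\mu$.
\item[(b)] For some $M$ not smaller than the order of $\eta$, we have $\langle\eta,f\rangle=0$ for all $f\in C^M$ with $\nabla f=0$ on $K$.
\item[(c)] Whenever $\Lambda(t)\to+\infty$ as $t\to0$, there are diffeomorphisms $\Phi_t$ of $\R^n$, with $\Phi_0=\mathrm{id}$ and $\|\Phi_t-\mathrm{id}\|_k=O(|t|\Lambda(t))$ for every $k$, such that $(\Phi_t)_*\mu$ has derivative $\eta$ at $t=0$.
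\item[(d)] There is a family with $\mu_0=\mu$, $\dot\mu_0=\eta$ and $\liminf_{t\to0}W_2(\mu_t,\mu)^2/|t|=0$.
\end{enumerate}
Moreover, $\eta$ has a direction with sources if, and only if,
\begin{enumerate}
\item[(b$'$)] for some $M$ not smaller than the order of $\eta$, we have $\langle\eta,f\rangle=0$ for all $f\in C^M$ with $f=0$ and $\nabla f=0$ on $K$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (a). Let $j(t)\to\infty$ as $t\to0$, so slowly that $\|v_{j(t)}\|_{j(t)}\leq\min(\Lambda(t),|t|^{-1/3})$. Then $\Phi_t=\mathrm{id}+tv_{j(t)}$ is a diffeomorphism for small $t$, and
\[
 \int\phi\circ\Phi_t\,d\mu=\int\phi\,d\mu-t\langle\dv(v_{j(t)}\mu),\phi\rangle+O(|t|^{4/3}).
\]
This gives (c). Taking $\Lambda(t)=\log(1/|t|)$ in (c) gives (d).

Assume (d), and take $t_j\to0$ realizing the lower limit. The quotients $(\mu_{t_j}-\mu)/t_j$ converge to $\eta$ on $C^M$ for some $M\geq2$. If $f\in C^M$ and $\nabla f=0$ on $K$, then $|f(y)-f(x)|\leq C|y-x|^2$ for $x\in K$ and all $y$. Hence $|\langle\mu_t-\mu,f\rangle|\leq CW_2(\mu_t,\mu)^2$, and (b) follows.

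Assume (b). We may take $M\geq1$. Fix $s>M+n/2$, so that the Sobolev space $H^s$ embeds in $C^M$. The distributions $\dv(v\mu)$ form a linear subspace of $H^{-s}$, whose annihilator consists of the $f\in H^s$ with $\nabla f=0$ on $K$. By the Hahn--Banach theorem, $\eta$ is in the norm closure of that subspace, which gives (a).

The same argument, with the subspace of all $\dv(v\mu)-h\mu$, shows that (b$'$) is sufficient for a direction with sources. It is necessary because $h_j\mu-\dv(v_j\mu)$ converges to $\eta$ on some $C^M$, and each term annihilates the functions in (b$'$).
\end{proof}

\begin{coro}\label{cor:connected}
If $K$ is connected and $\langle\eta,1\rangle=0$, then $\eta$ has a direction as soon as it has a direction with sources.
\end{coro}

\begin{proof}
We may take $M\geq n$ in (b$'$). By Morse's theorem \cite{Morse}, the critical values of a $C^n$ function on $\R^n$ have measure zero. So if $f\in C^M$ and $\nabla f=0$ on $K$, the connected set $f(K)$ is a single point $c$. Then $\langle\eta,f\rangle=\langle\eta,f-c\rangle=0$.
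\end{proof}

Positivity alone forces the derivative of a family to annihilate the smooth \emph{nonnegative} functions that vanish on $K$; this is the condition considered in \cite{RZ}. Condition (b$'$) concerns more functions. For instance, $xyz$ vanishes with its gradient on the three coordinate axes of $\R^3$, while a smooth nonnegative function that vanishes on the axes has a zero of order at least four at the origin.

\section{Directions along a family}
\label{sec:families}
\subsection{Existence}
\label{sec:existence}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,+\infty)$ with $\omega(0)=0$. A family is \emph{weakly $C^{1,\omega}$} if $\dot\mu_t$ exists for all $t$ and, for each smooth $\phi$ and each compact interval $J\subset I$, there is $C$ such that
\[
 |\langle\dot\mu_t-\dot\mu_s,\phi\rangle|\leq C\omega(|t-s|),\qquad s,t\in J.
\]
For $\omega(h)=h^\alpha$, $0<\alpha\leq1$, we write $C^{1,\alpha}$. Here is our main result.

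\begin{thm}\label{thm:main}
Let $(\mu_t)_{t\in I}$ be a weakly $C^{1,\alpha}$ family on $\R^n$, and let $E$ be the set of times $t$ at which $\dot\mu_t$ has no direction with sources at $\mu_t$.
\begin{enumerate}
\item[(i)] If $\alpha=1$, then $E$ is empty.
\item[(ii)] If $0<\alpha<1$, then $E$ has packing dimension zero, and hence Hausdorff dimension zero.
\end{enumerate}
If $t\notin E$ and $\supp\mu_t$ is connected, then $\dot\mu_t$ has a direction at $\mu_t$.
\end{thm}

The last assertion is Corollary \ref{cor:connected}. For the other two we start from the Banach--Steinhaus theorem. On each compact interval $J\subset I$ it gives $m\geq1$ and $C$ such that
\begin{equation}\label{eq:uniform}
\begin{gathered}
 \|\dot\mu_t\|_{-m}\leq C,\qquad\|\dot\mu_t-\dot\mu_s\|_{-m}\leq C|t-s|^\alpha,\\
 \|\mu_t-\mu_s-(t-s)\dot\mu_s\|_{-m}\leq C|t-s|^{1+\alpha}.
\end{gathered}
\end{equation}

Part (i) uses the Bochnak--\L ojasiewicz inequality \cite{BL}: if $P$ is real analytic near $a$ and $P(a)=0$, then
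\begin{equation}\label{eq:BL}
 |P(x)|\leq C|x-a|\,|\nabla P(x)|
\end{equation}
for some $C$ and all $x$ near $a$.

Part (ii) uses the following stable form of Terracini's lemma, whose proof we postpone. Let $V$ be the space of polynomials on $\R^n$ of degree less than $M$. Write $\|\cdot\|$ for the Euclidean norm of the coefficients and for the dual norm on $V^*$. A measure $\sigma$ on $Q=[-1,1]^n$ defines, by integration, an element $[\sigma]$ of $V^*$.

\begin{lem}\label{lem:terracini}
There is a constant $N=N(n,M)$ with the following property. Let $y_0,y_1\in V^*$ and $\delta,\lambda>0$. Let $A$ be the set of $t\in\R$ for which there are a positive measure $\sigma$ on $Q$ of mass at most $1$ and a polynomial $P\in V$ with $\|P\|\leq1$, such that
\[
 \|[\sigma]-y_0-ty_1\|\leq\delta,\qquad |P|,|\nabla P|\leq\delta\ \text{ on }\supp\sigma,\qquad\langle y_1,P\rangle\geq\lambda.
\]
Then $A$ can be covered by $N$ intervals of length $N\delta/\lambda$.
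\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We may work at $t=0$. Write $\eta=\dot\mu_0$, $K=\supp\mu_0$ and $M=m+2$. Let $f\in C^M$ vanish with its gradient on $K$. We will show that $f\eta=0$, which implies (b$'$).

If $g\in C^m$ is nonnegative and vanishes on $K$, then \eqref{eq:uniform} gives
\[
 0\leq\int g\,d\mu_t\leq t\langle\eta,g\rangle+Ct^2
\]
for small $t$ of either sign. So $\langle\eta,g\rangle=0$ and $\int g\,d\mu_t\leq Ct^2$. A test function supported off $K$ is a difference of two such functions, so $\supp\eta\subset K$. Taking $g=|\nabla f|^2$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:gradient}
 \int|\nabla f|\,d\mu_t\leq C|t|.
\end{equation}

For $i\geq1$, consider the closed set
\[
 K_i=\{a\in K:|f(x)|\leq i|x-a|\,|\nabla f(x)|+i|x-a|^M\text{ for all }x\in\R^n\}.
\]
These sets cover $K$. Indeed, let $P$ be the Taylor polynomial of $f$ of degree $M-1$ at $a\in K$. Then $f-P=O(|x-a|^M)$ and $\nabla f-\nabla P=O(|x-a|^{M-1})$, so for large $i$ the required inequality follows from \eqref{eq:BL} near $a$. Away from $a$ it follows from the boundedness of $f$.

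Suppose that the compact set $S=\supp(f\eta)\subset K$ is not empty. By Baire's theorem there are an index $i$ and an open set $U$ with $\emptyset\neq S\cap U\subset K_i$. Let $\phi\in C_c^\infty(U)$. For small $\delta>0$, choose a smooth function $0\leq\chi_\delta\leq1$ that equals $1$ near $K_i$, is supported within distance $\delta$ of $K_i$, and satisfies $\|\chi_\delta\|_m\leq C\delta^{-m}$. The support of $(1-\chi_\delta)\phi$ misses $S$, so
\[
 \langle f\eta,\phi\rangle=\langle\eta,f\chi_\delta\phi\rangle.
\]
On the support of $\chi_\delta$ we have $|f|\leq i\delta|\nabla f|+i\delta^M$. Since $f=0$ on $K$, the estimates \eqref{eq:uniform} and \eqref{eq:gradient} give, for small $t>0$,
\[
 |\langle f\eta,\phi\rangle|\leq\frac1t\int|f\chi_\delta\phi|\,d\mu_t+Ct\delta^{-m}
 \leq C\Big(\delta+\frac{\delta^{m+2}}t+t\delta^{-m}\Big),
\]
with $C$ independent of $t$ and $\delta$. Take $t=\delta^{m+1}$ and let $\delta\to0$. It follows that $f\eta$ vanishes on $U$, contradicting $S\cap U\neq\emptyset$.
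\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix a compact interval $J\subset I$, the corresponding $m$, and any integer $M>4(m+n)/\alpha$. For $l\geq1$, let $E_l$ be the set of $t\in J$ for which some $f\in C^M$ satisfies
\begin{equation}\label{eq:witness}
 \|f\|_M\leq1,\qquad f=0\text{ and }\nabla f=0\text{ on }\supp\mu_t,\qquad\langle\dot\mu_t,f\rangle\geq1/l.
\end{equation}
By Theorem \ref{thm:char}, $E\cap J\subset\bigcup_lE_l$. We will prove that each $E_l$ has upper box dimension at most $9n/(M\alpha)$. Packing dimension is countably stable and bounded by upper box dimension, and $M$ is arbitrarily large, so this suffices.

Fix $l$ and put $\beta=1+\alpha/2$. We claim that the following holds for all small $\tau$.
\begin{quote}
If $J'\subset J$ is an interval of length at most $\tau$, then $E_l\cap J'$ can be covered by at most $\tau^{-3n/M}$ intervals of length $\tau^\beta$.
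\end{quote}
In proving this, the constants $c,C>0$ will not depend on $\tau$, on $J'$, or on the time and function in \eqref{eq:witness}.

Put $r=\tau^{2/M}$. Choose a nonnegative $\chi\in C_c^\infty((-1,1)^n)$ with $\sum_{q\in\Z^n}\chi(\cdot-q)=1$. Let $A_q(x)=x/r-q$, and for a function $g$ on $Q$ let $T_qg=(\chi g)\circ A_q$. Then $\|T_qg\|_m\leq Cr^{-m}\|g\|_{C^m(Q)}$. At most $Cr^{-n}$ of the cubes $A_q^{-1}(Q)$ meet the compact set that carries the family, and we consider only those $q$.

The positive measure $\sigma_{q,t}=\chi\cdot(A_q)_*\mu_t$ on $Q$ has mass at most $1$. Its moments $y_q(t)=[\sigma_{q,t}]$ are given by $\langle y_q(t),P\rangle=\langle\mu_t,T_qP\rangle$. Fix $a\in J'$. By \eqref{eq:uniform}, for $t\in J'$,
\begin{equation}\label{eq:moments}
\begin{gathered}
 \|\dot y_q(t)-\dot y_q(a)\|\leq Cr^{-m}\tau^\alpha,\\
 \|y_q(t)-y_q(a)-(t-a)\dot y_q(a)\|\leq Cr^{-m}\tau^{1+\alpha}.
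\end{gathered}
\end{equation}

Let $t\in E_l\cap J'$, take $f$ as in \eqref{eq:witness}, and put $f_q=f\circ A_q^{-1}$. Since $f=\sum_qT_qf_q$, there is $q$ with $\langle\dot\mu_t,T_qf_q\rangle\geq cr^n$. Let $P\in V$ be the Taylor polynomial of $f_q$ of degree $M-1$ at the origin. Then
\[
 \|P\|\leq C,\qquad\|f_q-P\|_{C^m(Q)}\leq Cr^M=C\tau^2.
\]
As $f_q$ vanishes with its gradient on $\supp\sigma_{q,t}$, we have $|P|,|\nabla P|\leq C\tau^2$ there. Moreover, by \eqref{eq:uniform} and \eqref{eq:moments},
\[
 \langle\dot y_q(a),P\rangle\geq cr^n-Cr^{M-m}-Cr^{-m}\tau^\alpha\geq\tfrac c2r^n
\]
for small $\tau$, because $M>m+n$ and $r^{-m-n}=o(\tau^{-\alpha/2})$.

After dividing $P$ by a constant, we see that $t$ belongs to the set $A$ of Lemma \ref{lem:terracini} for the data
\[
 y_0=y_q(a)-a\dot y_q(a),\quad y_1=\dot y_q(a),\quad\delta=Cr^{-m}\tau^{1+\alpha},\quad\lambda=cr^n,
\]
with new constants $c$ and $C$. These data depend on $t$ only through $q$. Thus $E_l\cap J'$ is covered by $Cr^{-n}=C\tau^{-2n/M}$ intervals of length $Cr^{-m-n}\tau^{1+\alpha}=o(\tau^\beta)$. The claim follows.

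Now fix a small $\tau_0$ and put $\tau_j=\tau_0^{\beta^j}$. Applying the claim repeatedly, we cover $E_l$ by intervals of length $\tau_j$ whose number is at most
\[
 C(\tau_0\tau_1\cdots\tau_{j-1})^{-3n/M}\leq C\tau_j^{-3n/(M(\beta-1))}=C\tau_j^{-6n/(M\alpha)}.
\]
For $\tau_{j+1}<\tau\leq\tau_j$, use the cover of generation $j+1$. Since $\beta\leq3/2$, it has at most $C\tau^{-9n/(M\alpha)}$ members. This is the required bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:terracini}]
We use two standard facts about semialgebraic sets \cite[Chapters 3, 6 and 7]{vdD}. The first is definable choice: a semialgebraic set $Z\subset\R^a\times\R^b$ contains the graph of a semialgebraic map defined on its whole projection to $\R^a$. The second is uniform monotonicity: if $F$ is a semialgebraic map on a subset of $\R^a\times\R$, then there is $N_0$ such that, for every $p\in\R^a$, the domain of $F(p,\cdot)$ is a union of at most $N_0$ points and open intervals, and on each of these intervals all coordinates of $F(p,\cdot)$ are $C^1$ and monotone.

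Let $D=\dim V+1$. By Carath\'eodory's theorem, any $\sigma$ as in the statement has the same moments as a positive measure of the same mass carried by at most $D$ points of $\supp\sigma$. Hence $t\in A$ if, and only if, there are weights $c_i\geq0$, points $x_i\in Q$ ($1\leq i\leq D$) and $P\in V$ such that
\[
 \sum_ic_i\leq1,\quad\|P\|\leq1,\quad\Big\|\sum_ic_i[\delta_{x_i}]-y_0-ty_1\Big\|\leq\delta,\quad\langle y_1,P\rangle\geq\lambda,
\]
and $|P(x_i)|,|\nabla P(x_i)|\leq\delta$ whenever $c_i>0$. These conditions are semialgebraic jointly in all the variables, including the parameter $p=(y_0,y_1,\delta,\lambda)$. So $A$ is a union of at most $N_0(n,M)$ points and open intervals, and on each interval we can choose $c_i(t)$, $x_i(t)$ and $P_t$ with $C^1$, monotone coordinates. These coordinates take values in $[-1,1]$, so each has total variation at most $2$.

Let $[t_1,t_2]$ lie in one of these intervals. Put
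\[
 y(t)=\sum_ic_i(t)[\delta_{x_i(t)}],\qquad e(t)=y(t)-y_0-ty_1.
\]
If $c_i(t)=0$ then $\dot c_i(t)=0$, because $c_i\geq0$. Therefore
\[
 |\langle\dot y,P_t\rangle|=\Big|\sum_i\big(\dot c_iP_t(x_i)+c_i\nabla P_t(x_i)\cdot\dot x_i\big)\Big|\leq\delta\sum_i(|\dot c_i|+|\dot x_i|),
\]
and the integral of this over $[t_1,t_2]$ is at most $C\delta$. Since $\|e\|\leq\delta$, an integration by parts gives
\[
 \Big|\int_{t_1}^{t_2}\langle\dot e,P_t\rangle\,dt\Big|\leq2\delta+\delta\int_{t_1}^{t_2}\|\dot P_t\|\,dt\leq C\delta.
\]
Here $C$ depends only on $n$ and $M$. As $y_1=\dot y-\dot e$, we conclude that
\[
 \lambda(t_2-t_1)\leq\int_{t_1}^{t_2}\langle y_1,P_t\rangle\,dt\leq2C\delta.\qedhere
\]
\end{proof}

\subsection{Examples showing sharpness}
\label{sec:examples}

\begin{thm}\label{thm:sharp}
Let $n\geq3$.
\begin{enumerate}
\item[(i)] For every $0<\alpha<1$ there is a weakly $C^{1,\alpha}$ family on $\R^n$, with connected supports, such that $\dot\mu_0$ has no direction with sources at $\mu_0$.
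\item[(ii)] Let $\omega$ be a modulus such that $\omega(h)/h^\alpha\to+\infty$ as $h\to0$ for every $\alpha>0$. There is a weakly $C^{1,\omega}$ family $(\mu_t)_{t\in\R}$ on $\R^n$, with connected supports, such that for almost every $t$ the derivative $\dot\mu_t$ has no direction with sources at $\mu_t$.
\end{enumerate}
\end{thm}

In both cases we contradict (b$'$) with a $C^\infty$ function. It is enough to work in $\R^3$, since such a function can be extended independently of the remaining variables. It is also enough to construct positive measures of constant mass, which can then be normalized.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Choose an integer $k\geq3$ and a real number $\gamma$ with
\[
 k<\gamma<(k-2)/\alpha.
\]
Take linear forms $\xi_1,\dots,\xi_k$ on $\R^3$, any three of which are independent. Let $\Gamma$ be the union of the lines $\{\xi_i=\xi_j=0\}$, $i\neq j$. The product $F=\xi_1\cdots\xi_k$ vanishes with its gradient on $\Gamma$. Pick $e\in\R^3$ with $F(e)\neq0$ and define $\langle\eta,\phi\rangle=\partial_e^k\phi(0)$. Then $\langle\eta,F\rangle\neq0$. We will realize $\eta$ as a derivative at a measure supported in $\Gamma$.

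Let $V$ be the space of polynomials of degree less than $2k-2$. No nonzero element of $V$ is nonnegative and vanishes on $\Gamma$. Otherwise its lowest homogeneous component $G$ would have the same properties. On the plane $\xi_i=0$, $G$ is a nonnegative binary form of degree less than $2(k-1)$ that vanishes, necessarily to even order, on $k-1$ distinct lines. So $G$ vanishes on that plane, and being nonnegative it is divisible by $\xi_i^2$. This holds for all $i$, so $\deg G\geq2k$, a contradiction.

Consequently the convex cone in $V^*$ generated by the $\delta_x$, $x\in\R^3$, and the $-\delta_x$, $x\in\Gamma$, lies in no half-space, and is therefore all of $V^*$. So there are finitely supported signed measures $\sigma^+$ and $\sigma^-$, with negative parts carried by $\Gamma$, that agree on $V$ with $\eta$ and $-\eta$ respectively. Let $D_j(x)=2^{-j}x$ and $\eta_j^\pm=2^{jk}(D_j)_*\sigma^\pm$. By homogeneity, $\eta_j^\pm$ also agrees with $\pm\eta$ on $V$. In particular it has mass zero, and Taylor's formula gives
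\begin{equation}\label{eq:stencil}
 \|\eta_j^\pm\mp\eta\|_{-(2k-2)}\leq C2^{jk}2^{-j(2k-2)}=C2^{-j(k-2)}.
\end{equation}

Choose a nonnegative $\theta\in C_c^\infty((0,+\infty))$ with $\sum_{j\in\Z}\theta(2^{j\gamma}t)=1$ for $t>0$. Let $\nu$ be the sum of the negative parts of $\sigma^+$ and $\sigma^-$, and let $B$ be a closed ball about the origin containing the supports of $\sigma^\pm$. Put $C_0=\max_{t>0}t\theta(t)$ and
\begin{align*}
 \mu_0&=(\text{length on }\Gamma\cap B)+C_0\sum_{j\geq1}2^{-j(\gamma-k)}(D_j)_*\nu,\\
 \mu_t&=\mu_0+|t|\sum_{j\geq1}\theta(2^{j\gamma}|t|)\,\eta_j^{\sgn t}.
\end{align*}
The measure $\mu_0$ is finite because $\gamma>k$, and its support is the connected set $\Gamma\cap B$. Each $\mu_t$ has the same mass as $\mu_0$, and is positive because $|t|\theta(2^{j\gamma}|t|)\leq C_02^{-j\gamma}$.

For small $t\neq0$, the weights $\theta(2^{j\gamma}|t|)$, $j\geq1$, add up to $1$. Boundedly many of them are nonzero, and for those $2^{-j}$ is comparable to $|t|^{1/\gamma}$. Since $(k-2)/\gamma>\alpha$, it follows from \eqref{eq:stencil} that $R(t)=\mu_t-\mu_0-t\eta$ satisfies
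\[
 \|R^{(i)}(t)\|_{-(2k-2)}\leq C|t|^{1+\alpha-i},\qquad i=0,1,2.
\]
So the family is weakly $C^{1,\alpha}$ near $0$, and $\dot\mu_0=\eta$. The function $F$, cut off far from $B$, violates (b$'$) for every $M$. To make all the supports connected, normalize and replace $\mu_t$ by $(1-t^2)\mu_t$ plus $t^2$ times the uniform probability on $B$.
\end{proof}

The second construction rests on the fact that the two opposite equilateral triangles inscribed in a circle have the same moments up to order two. We store the $j$th binary digit of $t$ in the orientation of a small triangle. At almost every time all but finitely many triangles are at rest, and yet together they contribute a third-order term to the derivative.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Write the points of $\R^3$ as $(z,w)\in\mathbb C\times\R$.

\emph{Step 1: the triangles.} For $j\geq1$, put
\[
 \ell_j=j^{-6}\omega(2^{-j}),\qquad d_j=\sum_{i\geq j}\ell_i,\qquad\rho_j=2^{-j/4}.
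\]
The hypothesis on $\omega$ gives $\sum_j\rho_j\ell_j^{-p}<+\infty$ for every $p$. In particular $\rho_j\leq C\ell_j$. Let $\psi\in C^\infty(\R)$ be positive on $(0,1)$ and zero elsewhere, with $\int\psi^3=\frac12$, and let
\[
 r_j(w)=\rho_j\,\psi\big((w-d_{j+1})/\ell_j\big).
\]
Then $\sum_j\|r_j\|_p<+\infty$ for every $p$. Define probabilities $\nu_j^+$ and $\nu_j^-$ by
\[
 \int\phi\,d\nu_j^\pm=\frac1{3\ell_j}\int_{d_{j+1}}^{d_j}\sum_{\zeta^3=1}\phi(\pm r_j(w)\zeta,w)\,dw.
\]
The support of each consists of three arcs joining $(0,d_{j+1})$ to $(0,d_j)$.

Let $L\phi(w)=\frac16(\partial_z^3+\partial_{\bar z}^3)\phi(0,w)$. For real $s$, Taylor's formula gives
\[
 \frac13\sum_{\zeta^3=1}\phi(s\zeta,w)=\phi(0,w)+s^2\partial_z\partial_{\bar z}\phi(0,w)+s^3L\phi(w)+O(s^4\|\phi\|_4).
\]
Hence $\eta_j=\rho_j^{-3}(\nu_j^+-\nu_j^-)$ satisfies
\begin{align*}
 \langle\eta_j,\phi\rangle&=\int_0^12\psi(u)^3L\phi(d_{j+1}+\ell_ju)\,du+O(\rho_j\|\phi\|_4)\\
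 &=L\phi(d_j)+O(\ell_j\|\phi\|_4).
\end{align*}
Define $\eta$ by $\langle\eta,\phi\rangle=L\phi(0)$. Since $\ell_j$ is decreasing, we obtain
\begin{equation}\label{eq:etas}
 \|\eta_{j+1}-\eta_j\|_{-4}\leq C\ell_j,\qquad\|\eta_j-\eta\|_{-4}\to0.
\end{equation}

\emph{Step 2: smoothed binary digits.} For $j\geq0$, let
\[
 S_j(t)=t-2^{-j}\lfloor2^jt\rfloor,\qquad g_j=2^{-j-3}(j+1)^{-2}.
\]
Let $\kappa$ be a smooth, even probability density supported in $(-1,1)$, and let $u_j$ be the convolution of $S_j$ with $g_j^{-1}\kappa(\cdot/g_j)$. Let $G_j$ be the closed $g_j$-neighborhood of $2^{-j}\Z$. Outside $G_j$ we have $u_j=S_j$ and $u_j'=1$. For $p\in2^{-j}\Z$ and $|h|\leq2^{-j-1}$,
\[
 u_j(p+h)=h+2^{-j}\Theta(h/g_j),\qquad\text{where }\Theta(x)=\int_x^{+\infty}\kappa.
\]
In particular,
\begin{equation}\label{eq:saw}
 0\leq u_j\leq2^{-j},\qquad|u_j'|\leq C(j+1)^2,\qquad|u_j''|\leq C2^j(j+1)^4.
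\end{equation}

For $j\geq1$, put $b_j=2^j(u_{j-1}-u_j)$. We check that $0\leq b_j\leq1$. Outside $G_{j-1}\cup G_j$, the number $b_j(t)\in\{0,1\}$ is the $j$th binary digit of $t$. If $t\in G_j\setminus G_{j-1}$, then $t=p+h$ with $p$ an odd multiple of $2^{-j}$ and $|h|\leq g_j$, and $b_j(t)=1-\Theta(h/g_j)$. If $t\in G_{j-1}$, then $t=p+h$ with $p\in2^{1-j}\Z$ and $|h|\leq g_{j-1}$, and
\[
 b_j(t)=2\Theta(h/g_{j-1})-\Theta(h/g_j).
\]
Here $\Theta(h/g_{j-1})$ lies between $\Theta(0)=\frac12$ and $\Theta(h/g_j)$. So $b_j(t)$ lies between $1-\Theta(h/g_j)$ and $\Theta(h/g_j)$.

\emph{Step 3: the family.} Define
\[
 \mu_t=\sum_{j\geq1}2^{-j}\rho_j^{-3}\big(b_j(t)\nu_j^++(1-b_j(t))\nu_j^-\big).
\]
This is a positive measure of constant mass $\sum_j2^{-j/4}$. Its support consists of the origin and, for each $j$, three or six arcs joining $(0,d_{j+1})$ to $(0,d_j)$, so it is connected. With $\bar\mu=\sum_j2^{-j/4}\nu_j^-$, a summation by parts gives
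\[
 \mu_t=\bar\mu+\sum_{j\geq1}(u_{j-1}-u_j)(t)\,\eta_j=\bar\mu+u_0(t)\eta_1+\sum_{j\geq1}u_j(t)(\eta_{j+1}-\eta_j).
\]
By \eqref{eq:etas} and \eqref{eq:saw}, the last series can be differentiated term by term in the norm $\|\cdot\|_{-4}$. Since $\eta=\eta_1+\sum_{j\geq1}(\eta_{j+1}-\eta_j)$, we get
\begin{equation}\label{eq:velocity}
 \dot\mu_t=\eta+(u_0'(t)-1)\eta_1+\sum_{j\geq1}(u_j'(t)-1)(\eta_{j+1}-\eta_j).
\end{equation}
Monotonicity and concavity of $\omega$ give $\omega(2^{-j})\min(1,2^jh)\leq\omega(h)$. Therefore, for $0<h\leq1$,
\[
 \|\dot\mu_{t+h}-\dot\mu_t\|_{-4}\leq Ch+C\sum_{j\geq1}j^4\ell_j\min(1,2^jh)\leq C\omega(h),
\]
and the family is weakly $C^{1,\omega}$.

\emph{Step 4: the obstruction.} The set $G_j$ has period $1$ and measure $\frac14(j+1)^{-2}$ in $[0,1]$. By the Borel--Cantelli lemma, for almost every $t$ there is $j_0\geq1$ such that $t\notin G_j$ for all $j\geq j_0$. Fix such a $t$, and let $U=\{w<d_{j_0+1}\}$.

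By \eqref{eq:velocity}, $\dot\mu_t-\eta$ is a linear combination of $\eta_1,\dots,\eta_{j_0}$, so $\dot\mu_t=\eta$ on $U$. For $j>j_0$ we have $b_j(t)\in\{0,1\}$. Thus $U\cap\supp\mu_t$ is contained in the three curves $z=r(w)\zeta$, $\zeta^3=1$, where
\[
 r=\sum_{j>j_0}(2b_j(t)-1)\,r_j.
\]
The function $r$ is $C^\infty$ by Step 1. Consider the smooth real function
\[
 F(z,w)=\prod_{\zeta^3=1}\big(r(w)+\zeta z+\bar\zeta\bar z\big)=r(w)^3+z^3+\bar z^3-3r(w)|z|^2.
\]
On each of the three curves two of the three factors vanish, so $F$ vanishes there with its gradient. Take $\chi\in C_c^\infty(U)$ equal to $1$ near the origin. Then $\chi F$ vanishes with its gradient on $\supp\mu_t$, while
\[
 \langle\dot\mu_t,\chi F\rangle=LF(0)=2.
\]
So (b$'$) fails for every $M$.
\end{proof}

\subsection{The continuity equation}
\label{sec:transport}

\paragraph{Time-dependent fields.}
The directions given by Theorem \ref{thm:main} can be assembled into fields that are smooth in space and time.

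\begin{coro}\label{cor:ce}
Let $(\mu_t)_{t\in I}$ be a weakly $C^{1,\alpha}$ family with connected supports, and let $J\subset I$ be a compact interval. There are $s>0$ and vector fields $v_j\in C_c^\infty(\R\times\R^n;\R^n)$ such that
\[
 \int_J\|\dot\mu_t+\dv(v_j(t,\cdot)\mu_t)\|_{H^{-s}}\,dt\to0.
\]
If $\alpha=1$, the integrand can be made to tend to zero uniformly on $J$.
\end{coro}

\begin{proof}
Take $M\geq\max(n,m+2)$ with $M\alpha>\max(4(m+n),9n)$, and take $s>M+n/2$. The proof of Theorem \ref{thm:main} gives (b$'$), with this $M$, for almost every $t\in J$, and for every $t\in J$ if $\alpha=1$. Let $\varepsilon>0$. At each such time, the proofs of Corollary \ref{cor:connected} and Theorem \ref{thm:char} provide a field $v$ with $\|\dot\mu_t+\dv(v\mu_t)\|_{H^{-s}}<\varepsilon$. By \eqref{eq:uniform}, the same $v$ works on an open interval around that time.

Choose a compact set $T$ of such times with $|J\setminus T|<\varepsilon$, taking $T=J$ if $\alpha=1$. Cover $T$ by finitely many of these intervals, with fields $v^i$. Take smooth functions $\theta_i\geq0$, compactly supported in the respective intervals, such that $\sum_i\theta_i\leq1$ with equality on $T$. For $v(t,x)=\sum_i\theta_i(t)v^i(x)$, the integrand is at most $\varepsilon$ on $T$, and at most $\varepsilon+\sup_J\|\dot\mu_t\|_{H^{-s}}$ on $J\setminus T$.
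\end{proof}

For the family of Theorem \ref{thm:sharp}(ii) this conclusion fails for every $s$ and every interval of positive length, since a subsequence would give a direction at almost every time of that interval.

\paragraph{Remarks and examples.}
We end by relating directions to the objects of \cite{RZ}, and by showing that sources and sequences of fields are both needed.

\begin{rmk}
Let $\psi_\varepsilon=\varepsilon^{-n}\psi(\cdot/\varepsilon)$ be a compactly supported mollifier. By reindexing slowly, we can turn a direction into a net $(v^\varepsilon)$ with $\|v^\varepsilon\|_k=O(\log\frac1\varepsilon)$ for every $k$. Such a net defines a vector field with coefficients in the Colombeau algebra. For any net with this growth,
\[
 \langle\psi_\varepsilon*\mu-\mu,\,v^\varepsilon\cdot\nabla\phi\rangle=O(\varepsilon\log\tfrac1\varepsilon).
\]
Hence $\eta$ has a direction exactly when the smoothed equation of \cite{RZ} has a solution of logarithmic growth in the sense of association:
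\[
 \psi_\varepsilon*\eta+\dv\big((\psi_\varepsilon*\mu)v^\varepsilon\big)\to0.
\]
The same solution then serves for every such mollifier.
\end{rmk}

\begin{example}
The family $(1-t)\delta_0+t\delta_1$, $0<t<1$, violates (b) at every time. So sources cannot be omitted from Theorem \ref{thm:main} when the supports are disconnected.
\end{example}

\begin{example}
A single field does not suffice, even for analytic families with connected supports. For $0<t<1$, let $\mu_t$ be the law of a point of $[0,1]$ whose binary digits are independent and equal to $1$ with probability $t$. Its distribution function at $x=\sum_ix_i2^{-i}$ is
\[
 F_t(x)=\sum_{i:\,x_i=1}(1-t)\prod_{l<i}t^{x_l}(1-t)^{1-x_l}.
\]
The series converges uniformly in $x$, and locally uniformly for complex $t$ with $|t|<1$ and $|1-t|<1$. So the family is weakly analytic and $\partial_tF_t$ is bounded. This function is not zero almost everywhere, because the mean of $\mu_t$ is $t$. A solution $v\in L^1(\mu_t)$ of \eqref{eq:ce} would satisfy $v\mu_t=-\partial_tF_t\,dx$. That is impossible for $t\neq\frac12$, since $\mu_t$ is then singular.
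\end{example}

\begin{rmk}
Our examples in Section \ref{sec:examples} need three dimensions, and we do not know whether there are similar ones in the plane. Nor do we know whether the exceptional set in Theorem \ref{thm:main}(ii) can be uncountable.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{ALS} E.~Abedi, Z.~Li and T.~Schultz. Continuity equation on metric spaces via measure-valued derivations and BV-Wasserstein curves. arXiv:2608.28586, 2026.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. Second edition, Birkh\"auser, 2008.

\bibitem{AAB} A.~Arroyo-Rabasa, A.~Aussedat and G.~Bouchitt\'e. The Monge--Kantorovich tangent bundle to a measure. arXiv:2609.29401, 2026.

\bibitem{Bl} G.~Blekherman. Dimensional differences between nonnegative polynomials and sums of squares. arXiv:0907.1339, 2009.

\bibitem{BL} J.~Bochnak and S.~\L ojasiewicz. A converse of the Kuiper--Kuo theorem. In \emph{Proceedings of Liverpool Singularities Symposium I}, Lecture Notes in Math.\ 192, pages 254--261. Springer, 1971.

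\bibitem{vdD} L.~van den Dries. \emph{Tame topology and o-minimal structures}. Cambridge University Press, 1998.

\bibitem{LMS} M.~Liero, A.~Mielke and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211:969--1117, 2018.

\bibitem{Morse} A.~P.~Morse. The behavior of a function on its critical set. \emph{Ann. of Math.}, 40:62--70, 1939.

\bibitem{RZ} R.~R\'ios-Zertuche. Existence of differentiable curves in convex sets and the concept of direction of the flow in mass transportation. arXiv:1810.05999, 2018.

\bibitem{SC} J.~Saunderson and V.~Chandrasekaran. Terracini convexity. arXiv:2010.00805, 2020.

\bibitem{Wh} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.

\bibitem{Wol} G.~Wolansky. From optimal transportation to optimal teleportation. arXiv:1402.3990, 2014.

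\bibitem{Yom} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.

\end{thebibliography}
\end{document}
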